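# Recovering a Probability Space from the Trace of Its Graph Laplacian

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Much of the geometry of a space can be read from the spectrum of its Laplacian, but not all of it. Kac's question [7], whether one can hear a shape, has a negative answer for manifolds [11]. It also has a negative answer for graphs and for kernel operators [1].

Smale and Zhou [15] proposed to do geometry on any space carrying a kernel and a probability measure, including singular spaces and spaces of functions. They showed that its Laplacian can be approximated from a random sample, and later work has sharpened such estimates [14, 4]. In these results the randomness of the sample is an error to be bounded, and the limiting spectrum need not identify the space.

We show that the randomness contains what the limit loses, and that one number per sample point is enough to record it. The main result, Theorem 1, concerns the traces of the graph Laplacians of a growing sample. For a broad class of Mercer kernels, the law of this sequence of numbers determines the space, the kernel and the measure. The class includes the Gaussian kernel with an arbitrary measure on a Hilbert space. The graphs may even be unweighted, so that only their numbers of edges are seen. Section 7 shows that some hypothesis on the kernel is needed. Theorem 2 removes it when the degrees or the eigenvalues are also recorded.

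## 2 Kernels and Sample Graphs

Let $X$ be a complete separable metric space and $\rho$ a Borel probability measure with support $X$. Let $K$ be a continuous symmetric function on $X\times X$ with $|K|\le 1$, and write $K_x=K(x,\cdot)$. For a finite Borel measure $\mu$ put
$$T_\mu g=\int_X g(y)K_y\,d\mu(y),\qquad p_\mu=T_\mu 1,\qquad T=T_\rho .$$

**Definition 1.** *Let $x_1,x_2,\dots$ be drawn independently from $\rho$. Given these points, let $A_{ij}=A_{ji}\in[-1,1]$, $i<j$, be independent weights. The law of $A_{ij}$ is a symmetric, weakly continuous function of $(x_i,x_j)$, and its mean is $K(x_i,x_j)$. Put $A_{ii}=0$. We call these data a model.*

The first $m$ points have degrees $d_{i,m}=\sum_{j\le m}A_{ij}$ and graph Laplacian $L_m=\operatorname{diag}(d_{i,m})-(A_{ij})_{i,j\le m}$. Denote
$$Q_m=\tfrac12\operatorname{tr}L_m=\sum_{i<j\le m}A_{ij}.$$

**Example 1.** *If $A_{ij}=K(x_i,x_j)$, then $L_m$ is the discrete Laplacian $D_{\mathbf x}-K_{\mathbf x}$ of [15].*

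**Example 2.** *If $K\ge0$, let $A_{ij}$ be $1$ with probability $K(x_i,x_j)$ and $0$ otherwise. Then $Q_m$ is the number of edges of a random graph.*

Objects belonging to a second model carry a prime.

**Definition 2.** *Two models are isomorphic if the arrays $(K(x_i,x_j))_{i<j}$ and $(K'(x_i',x_j'))_{i<j}$ have the same law.*

Suppose that $K$ and $K'$ are the same injective function of the distance. Then isomorphic models are related by a measure preserving isometry, because the law of the distance array determines a metric probability space of full support (Gromov [6], Vershik [17]).

The same holds for Mercer kernels, that is, positive semidefinite ones, with the metric $d_K(x,y)=\|K_x-K_y\|_K$ of [15]. Here $\|\cdot\|_K$ is the norm of the reproducing kernel Hilbert space $\mathcal H_K$. Indeed, the array determines its own diagonal: almost surely $K(x_i,x_i)$ is the limit of $K(x_i,x_j)$ along indices $j\ne i$ with $\sup_{l\ne i,j}|K(x_i,x_l)-K(x_j,x_l)|\to0$. The isometry then preserves the kernel, and with it the normalized Laplacian, heat equation and diffusion distances of [15].

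**Definition 3.** *A Mercer kernel is metrizing if, for probability measures, $\|p_{\mu_n}-p_\mu\|_K\to0$ implies that $\mu_n\to\mu$ weakly.*

This is a standard condition in learning theory [16]. It holds whenever $X$ is compact and $\mathcal H_K$ is dense in $C(X)$.

**Example 3.** *The Gaussian kernel $e^{-|x-y|^2}$ is metrizing on a separable Hilbert space, and hence on its closed subsets.*

To see this, identify $x$ with $K_x$ in the weakly compact unit ball of $\mathcal H_K$. Weak limits of such points have the form $cK_x$ with $0\le c\le1$. If $p_{\mu_n}\to p_\mu$, any limit point $\bar\mu$ of the $\mu_n$ on the ball satisfies $\int cK_x\,d\bar\mu=p_\mu$. A finite measure $\nu$ is determined by $p_\nu$, since $e^{|y|^2}p_\nu(y)$ is the Laplace transform of $e^{-|x|^2}\nu$ at $2y$. Thus $c=1$ almost everywhere and $\bar\mu=\mu$. The weak and norm topologies agree on the unit sphere, so $\mu_n\to\mu$.

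## 3 Recovery from the Trace

**Theorem 1.** *Consider two models with metrizing Mercer kernels. If the sequences $(\operatorname{tr}L_m)_{m\ge1}$ and $(\operatorname{tr}L'_m)_{m\ge1}$ have the same law, then the models are isomorphic.*

No compactness, dimension bound or spectral gap is assumed, and the kernel need not be known. The proof is completed in Section 6.

**Corollary 1.** *Let $\rho$ be any Borel probability measure on a separable Hilbert space, and let $K$ be the Gaussian kernel. The law of each of the following sequences determines the support of $\rho$, with its measure, up to isometry:*

*(a) the total weights $\sum_{i<j\le m}K(x_i,x_j)$;*

*(b) the numbers of edges of the random graphs in Example 2;*

*(c) the Hilbert–Schmidt norms of the empirical operators $\sum_{i\le m}K_{x_i}\langle\cdot,K_{x_i}\rangle_K$.*

*Proof.* Parts (a) and (b) follow from Theorem 1 and Example 3. The squared norm in (c) is $m+2\sum_{i<j\le m}K(x_i,x_j)^2$, and $K^2$ is again Gaussian. □

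Every space $(X,d_K)$ of [15] lies isometrically in a Hilbert space. So Corollary 1 applies to all of them, with the weights $\exp(-d_K^2)$.

**Example 4.** *Let $X$ be the Shrikhande graph or the $4\times4$ rook's graph, with the uniform measure. Let $K$ be $1$ on the diagonal, $1/3$ on edges and $0$ elsewhere. Both kernels are strictly positive definite, and the two normalized Laplacians have the same spectrum. By Theorem 1, the laws of the sample traces distinguish the two spaces.*

Two earlier questions are close to Theorem 1. Vershik asked whether the spectra of the principal minors of a random distance matrix determine a metric probability space; see [18]. That invariant records $m$ numbers at step $m$, as many as there are new matrix entries. Theorem 1 records one.

Sós asked whether the laws of the edge counts $Q_m$, each taken separately, determine a graphon. Positive answers for constant graphons and some graphons with two blocks are given in [3, 2]. Theorem 1 covers infinite-dimensional families, but it uses the joint law and so does not answer her question. For recovery of a Riemannian metric or density from the whole Laplace operator, see [13].

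## 4 Graph Polynomials

In this section and the next, $K$ need not be a Mercer kernel.

Let $\mathcal P$ be the real vector space spanned by the finite loopless multigraphs, with disjoint union as product (see [8]). The unit is the empty graph. Denote by $h$ the graph with one vertex. For a graph $g$ on $\{1,\dots,n\}$ with edge multiplicities $n_{ij}$, put
$$g[x]=\mathbb E\Big[\prod_{i<j}A_{ij}^{n_{ij}}\,\Big|\,x_1,\dots,x_n\Big],$$
$$g(\mu)=\int g[x]\,d\mu^n,\qquad \nabla g(\mu)=\int g[x]\sum_{i=1}^nK_{x_i}\,d\mu^n ,$$
and extend linearly. The number $g(\mu)$ is continuous under weak convergence of $\mu$. The function $\nabla g(\mu)$ is bounded and continuous on $X$, and $\nabla h(\mu)=p_\mu$.

Let $\Lambda g$ be the sum of all graphs obtained by adding one edge to $g$. This multiplies the monomial inside the expectation by $Q_n$.

Let $D(g;f_1,\dots,f_k)$ be the sum of all graphs obtained from the disjoint union of $g,f_1,\dots,f_k$ by joining each $f_l$ to $g$ with one new edge. Write $D_f^kg$ when all $f_l=f$, and
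$$\Gamma(f,g)=D(g;f)=\Lambda(fg)-f\Lambda g-g\Lambda f .$$
The new edges have independent weights with mean $K$. Hence
$$D(g;f_1,\dots,f_k)(\mu)=\int g[x]\prod_{l=1}^k\sum_{i=1}^n\nabla f_l(\mu)(x_i)\,d\mu^n, \tag{4.1}$$
and consequently, for all real $t$,
$$g\big(e^{t\nabla f(\mu)}\mu\big)=\sum_{k\ge0}\frac{t^k}{k!}\,(D_f^kg)(\mu). \tag{4.2}$$

**Definition 4.** *Let $\mathcal A$ be the smallest unital subalgebra of $\mathcal P$ that contains $h$ and is closed under $\Gamma$. For finite measures on $X$ and $X'$, write $\mu\sim\mu'$ if $f(\mu)=f(\mu')$ for all $f\in\mathcal A$.*

*A subspace $\mathcal W\subset\mathcal P$ is admissible if it contains $1$, is graded by the number of vertices, and is stable under $\Lambda$ and multiplication by $h$.*

One may regard $\Lambda$ as a Laplacian acting on the functions $\xi\mapsto g(e^\xi\rho)$, and $\Gamma$ as the inner product of gradients. The construction is analogous to the Laplacian algebras of Mendes and Radeschi [10].

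**Lemma 1.** *Let $\mathcal W$ be admissible and let $\mathcal B$ be the algebra it generates. Then $\mathcal A\mathcal W\subset\mathcal W$, and in particular $\mathcal A\subset\mathcal W$. For $f_1,\dots,f_k\in\mathcal A$, the map $g\mapsto D(g;f_1,\dots,f_k)$ preserves both $\mathcal A$ and $\mathcal B$.*

*Proof.* The elements $f$ with $f\mathcal W\subset\mathcal W$ form a unital algebra containing $h$. It is closed under $\Gamma$, because
$$\Gamma(f,g)w=\Lambda(fgw)-f\Lambda(gw)-g\Lambda(fw)+fg\Lambda w .$$
This gives the first statement.

For $f\in\mathcal A$ and $w\in\mathcal W$ we now have $\Gamma(f,w)\in\mathcal B$. Since $\Gamma(f,\cdot)$ is a derivation, it preserves $\mathcal B$. It preserves $\mathcal A$ by definition. In $\Gamma(f,D_f^kg)$ the new copy of $f$ is joined either to $g$ or to one of the $k$ old copies. Therefore
$$\Gamma(f,D^k_fg)=D_f^{k+1}g+\frac k2\,D\big(g;\underbrace{f,\dots,f}_{k-1},\Gamma(f,f)\big).$$
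The second statement follows by induction on $k$ and polarization. □

Denote by $\mathcal L(\mu)$ the closure of $\{\nabla f(\mu):f\in\mathcal A\}$ in the supremum norm. Distances to $\mathcal L(\mu)$ are measured in that norm.

**Lemma 2.** *Let $p=p_\mu$. For $\psi\in C^1(\mathbb R)$,*
$$T_\mu\psi(p)+T_\mu^2\psi'(p)\in\mathcal L(\mu). \tag{4.3}$$
*If $a$ is a bounded Borel function that vanishes Lebesgue almost everywhere, then $T_\mu^2a(p)\in\mathcal L(\mu)$.*

*Proof.* The star $D_h^kh$ belongs to $\mathcal A$. Its center contributes $T_\mu p^k$ to its gradient, and its leaves contribute $kT_\mu^2p^{k-1}$. This proves (4.3) for polynomials, and approximation gives the general case.

For the second statement take a compact interval containing the range of $p$. Choose continuous $a_n\to a$ in $L^1$ of the sum of Lebesgue measure and the image of $\mu$ under $p$. The $a_n$ have primitives $\psi_n$ tending uniformly to zero on the interval. Apply (4.3) to $\psi_n$. □

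**Definition 5.** *The first model is resolved in the second if there are finite measures $\mu_n\sim\mu_n'$, converging weakly to $\rho$ and $\rho'$ respectively, such that $\operatorname{dist}(\varphi,\mathcal L(\mu_n))\to0$ for every eigenfunction $\varphi$ of $T$ with nonzero eigenvalue.*

The perturbation of $\rho$ is essential. On a homogeneous space $\mathcal L(\rho)$ contains only constants.

**Proposition 1.** *If each of two models is resolved in the other, they are isomorphic.*

*Proof.* Write $K=\sum_j\lambda_j\varphi_j\otimes\varphi_j$ in $L^2(\rho^2)$, with $\lambda_j\ne0$. The $\varphi_j$ are bounded and continuous. Fix $k$, and let $\delta_k$ be the $L^2$ norm of the remainder after $k$ terms.

For $j\le k$ choose $f_j\in\mathcal A$, depending on $n$, such that $c_j=\nabla f_j(\mu_n)\to\varphi_j$ uniformly. Put $c_j'=\nabla f_j(\mu_n')$ and
$$K_n=\sum_{j\le k}\lambda_jc_j\otimes c_j,\qquad K_n'=\sum_{j\le k}\lambda_jc'_j\otimes c'_j .$$
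By (4.1),
$$\int c_{j_1}\cdots c_{j_r}\,d\mu_n=D(h;f_{j_1},\dots,f_{j_r})(\mu_n),$$
$$\iint K(x,y)c_j(x)c_j(y)\,d\mu_n^2=\Big(\tfrac12D(\Gamma(h,h);f_j,f_j)-D(h;h,f_j,f_j)\Big)(\mu_n).$$
By Lemma 1 these numbers equal their primed counterparts. In particular the bounded vectors $(c_j)$ and $(c'_j)$ have the same distribution. Expanding the squares also gives
$$\|K'-K_n'\|^2_{L^2(\mu_n'^2)}-\|K'\|^2_{L^2(\mu_n'^2)}=\|K-K_n\|^2_{L^2(\mu_n^2)}-\|K\|^2_{L^2(\mu_n^2)} . \tag{4.4}$$

Letting $n\to\infty$ and then $k\to\infty$ shows that $\|K'\|_{L^2(\rho'^2)}\ge\|K\|_{L^2(\rho^2)}$. By symmetry equality holds. So by (4.4) both $\|K-K_n\|$ and $\|K'-K'_n\|$ tend to $\delta_k$.

The arrays built from $K_n$ under $\mu_n^m$ and from $K_n'$ under $\mu_n'^m$ have the same distribution. Hence a bounded Lipschitz function of the arrays of $K$ and $K'$ on $m$ points has expectations differing by $O(\delta_k)$. Let $k\to\infty$. □

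## 5 Matched Ensembles

We now describe how a perturbation of $\rho$ is transferred to the second model. Fix an admissible space $\mathcal W$. Let $\mathcal M_r=\{e^\xi\rho:|\xi|\le r\}$, with the total variation metric.

**Definition 6.** *An ensemble is a finite Borel measure $\Pi$ on some $\mathcal M_r$. Ensembles $\Pi,\Pi'$ of the two models are matched if $\int w\,d\Pi=\int w\,d\Pi'$ for all $w\in\mathcal W$.*

**Lemma 3.** *If $\Pi,\Pi'$ are matched and $\mu\in\operatorname{supp}\Pi$, there are $\mu_n'\in\operatorname{supp}\Pi'$ with $f(\mu_n')\to f(\mu)$ for all $f\in\mathcal A$.*

*Proof.* Let $f_1,f_2,\dots$ span $\mathcal A$. Since $\mathcal A$ is an algebra contained in $\mathcal W$, the images of $\Pi$ and $\Pi'$ under $(f_1,\dots,f_n)$ have the same moments. They have bounded support, so they are equal. The image of $\mu$ lies in this support, and is therefore within $1/n$ of the image of some $\mu_n'\in\operatorname{supp}\Pi'$. □

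For real $\beta$ put $M_{\beta,y}(x)=\mathbb E[e^{\beta A_{12}}\mid x_1=x,\ x_2=y]$. By the inequalities of Jensen and Hoeffding,
$$|\log M_{\beta,y}|\le|\beta|,\qquad |\log M_{\beta,y}-\beta K_y|\le\beta^2/2 . \tag{5.1}$$
Let $J_\beta\Pi$ be the image of $\Pi(d\mu)\,\mu(dy)$ under the continuous map $(\mu,y)\mapsto M_{\beta,y}\mu$. Its support is the closure of $\{M_{\beta,y}\mu:\mu\in\operatorname{supp}\Pi,\ y\in X\}$.

**Lemma 4.** *If $\Pi,\Pi'$ are matched, so are $J_\beta\Pi,J_\beta\Pi'$.*

*Proof.* Let $w\in\mathcal W$ have $n$ vertices. Regard $y$ as the point $x_{n+1}$, whose degree is $Q_{n+1}-Q_n$. Expanding $e^{\beta Q_{n+1}}e^{-\beta Q_n}$ gives
$$\int w(M_{\beta,y}\mu)\,d\mu(y)=\sum_{k,l\ge0}\frac{\beta^k(-\beta)^l}{k!\,l!}\,\big(\Lambda^k(h\Lambda^lw)\big)(\mu).$$
The series converges uniformly on $\mathcal M_r$, and its terms belong to $\mathcal W$. □

## 6 Addition of Atoms

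In this section we assume the hypotheses of Theorem 1. Let $\mathcal W$ be the smallest admissible space. It is spanned by $1$ and the elements $\Lambda^{r_m}h\cdots\Lambda^{r_1}h$, where each operator acts on everything to its right. The value of such an element at $\rho$ is $\mathbb E\prod_jQ_j^{r_j}$. Thus $\rho$ and $\rho'$ agree on $\mathcal W$, and hence on $\mathcal B$.

In both models replace $A_{ij}$ by $(A_{ij}+1)/2$ for $i\ne j$, and $K$ by $(K+1)/2$. This changes neither the hypotheses nor the conclusion. The kernel norm now also controls total mass. So for finite measures with $\mu\ne0$,
$$\|p_{\mu_n}-p_\mu\|_K\to0\quad\Longrightarrow\quad\mu_n\to\mu\ \text{ weakly}. \tag{6.1}$$

Lemma 4 multiplies a measure by a continuous function. We turn this operation into the addition of an atom by means of Moreau's proximal map [12].

**Lemma 5.** *For a finite measure $\nu$ and $s\ge0$ there is a unique $\xi\in\mathcal H_K$ with $\xi+s\,p_{e^\xi\nu}=0$. Write $R_s\nu=e^\xi\nu$. If $\nu\sim\nu'$, then $R_s\nu\sim R_s\nu'$.*

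*Proof.* The equation says that $\xi$ minimizes the strongly convex function $\frac12\|\xi\|_K^2+s\int e^\xi d\nu$. This gives existence and uniqueness. The equation is real analytic in $(\xi,s)$, and its derivative in $\xi$ is $I+sT_{e^\xi\nu}\ge I$. By the implicit function theorem,
$$\phi_g(s)=g(R_s\nu)-g(R_s\nu')$$
is real analytic on $[0,\infty)$ for every $g\in\mathcal A$.

Since $\nu=\exp(s\,p_{R_s\nu})R_s\nu$, and likewise for $\nu'$, formula (4.2) with $f=h$ yields
$$0=g(\nu)-g(\nu')=\phi_g(s)+\sum_{k=1}^n\frac{s^k}{k!}\,\phi_{D_h^kg}(s)+O(s^{n+1})$$
as $s\to0$. Here $D_h^kg\in\mathcal A$ by Lemma 1. So if all $\phi_g$ are $O(s^n)$, they are all $O(s^{n+1})$. They therefore vanish to infinite order at $0$, and hence identically. □

**Proposition 2.** *Let $\tau=\rho+\sum_{j\le k}\epsilon_j\delta_{a_j}$ with $a_j\in X$ and $\epsilon_j>0$, and put $\epsilon=\sum_j\epsilon_j$. There are measures $\mu_s\sim\mu_s'$, $s>0$, such that*
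$$\lim_{s\to\infty}\|p_{\mu_s}-p_\tau\|_K=0,\qquad \|p_{\mu_s'}-p_{\rho'}\|_{K'}\le\epsilon . \tag{6.2}$$

*Proof.* Put $\nu=e^{sp_\rho}\rho$ and $\nu'=e^{sp_{\rho'}}\rho'$. By (4.2) and Lemma 1 they agree on $\mathcal B$. So the point masses at $\nu$ and $\nu'$ are matched ensembles.

For each $j$ apply $J_{s\epsilon_j/n}$ to both ensembles $n$ times. By (5.1), the first support then contains a measure $e^{\zeta+O(1/n)}\nu$, where $\zeta=s\sum_j\epsilon_jK_{a_j}$. The second support is the closure of a set of measures $e^{\zeta'+O(1/n)}\nu'$ with $\|\zeta'\|_{K'}\le s\epsilon$. The error terms are uniform.

By Lemmas 3 and 4 there are $\zeta_n'$ in this ball such that $f(e^{\zeta'_n}\nu')\to f(e^\zeta\nu)$ for all $f\in\mathcal A$. A subsequence converges weakly, hence pointwise and boundedly, to some $\zeta'$ in the ball. Thus $e^\zeta\nu\sim e^{\zeta'}\nu'$.

Define $\mu_s=R_s(e^\zeta\nu)$ and $\mu'_s=R_s(e^{\zeta'}\nu')$. Then $\mu_s\sim\mu_s'$ by Lemma 5. With $v=p_\tau-p_{\mu_s}$ and $v'=p_{\mu_s'}-p_{\rho'}$, the definition of $R_s$ reads
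$$\mu_s=e^{\xi}\rho,\quad \xi=sv,\qquad\quad \mu_s'=e^{\xi'}\rho',\quad \xi'=\zeta'-sv' .$$
The reproducing property gives $\langle\xi',v'\rangle_{K'}=\int\xi'(e^{\xi'}-1)\,d\rho'\ge0$. Hence $s\|v'\|_{K'}^2\le\langle\zeta',v'\rangle_{K'}$, which is the second part of (6.2).

For the first part let $\eta>0$. Replacing each atom of $\tau$ by a multiple of $\rho$ on a small ball, we find a bounded $g\ge0$ with $\|p_\tau-p_{g\rho}\|_K\le\eta$. Then
$$s\|v\|_K^2=\langle\xi,p_\tau-p_{g\rho}\rangle_K+\int\xi\,(g-e^\xi)\,d\rho\le s\eta\|v\|_K+C,$$
where $C$ depends only on $\sup g$. So $\limsup_{s\to\infty}\|v\|_K\le\eta$. □

*Proof of Theorem 1.* By symmetry and Proposition 1, it suffices to resolve the first model in the second.

First, we choose the atoms. Let $(a_j)$ be a dense sequence in $X$, and let $\tau_n=\rho+\sum_{i\le n}\epsilon_i\delta_{a_i}$ with $0<\epsilon_i<n^{-2}$. For $j\le n$,
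$$p_{\tau_n}(x)-p_{\tau_n}(a_j)=p_\rho(x)-p_\rho(a_j)+\sum_{i\le n}\epsilon_i\big(K(x,a_i)-K(a_j,a_i)\big).$$
A nonconstant affine function of $(\epsilon_i)$ vanishes only on a null set. The null sets of $\tau_n$ do not depend on $(\epsilon_i)$. By Fubini's theorem we may therefore choose $(\epsilon_i)$ with the following property. For every $j\le n$, and for $\tau_n$-almost every $x$ in the level set $X_{n,j}=\{p_{\tau_n}=p_{\tau_n}(a_j)\}$,
$$K(x,a_i)=K(a_j,a_i),\qquad i\le n. \tag{6.3}$$

Second, we find elements of $\mathcal L(\tau_n)$. The set $X_{n,j}$ has positive $\tau_n$-measure because it contains $a_j$. Let $b_{n,j}$ be the $\tau_n$-average of $K_x$ over it. Lemma 2, applied to the indicator of one point, gives $T_{\tau_n}b_{n,j}\in\mathcal L(\tau_n)$.

We have $\|b_{n,j}\|_K\le1$, and by (6.3) the function $b_{n,j}$ agrees with $K_{a_j}$ at $a_1,\dots,a_n$. So $b_{n,j}\to K_{a_j}$ weakly in $\mathcal H_K$, hence pointwise and boundedly. It follows that
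$$\operatorname{dist}(TK_{a_j},\mathcal L(\tau_n))\le\|b_{n,j}-K_{a_j}\|_{L^1(\rho)}+\frac1n\longrightarrow0 . \tag{6.4}$$

Third, we apply Proposition 2 to $\tau_n$. By (6.1), $\mu_s\to\tau_n$ weakly. This implies $\nabla f(\mu_s)\to\nabla f(\tau_n)$ in $\mathcal H_K$, hence uniformly, for each $f\in\mathcal A$. Indeed, the squared distance is a combination of integrals of bounded continuous functions against product measures. Taking $s=s_n$ large enough, we obtain $\mu_n\sim\mu_n'$ with
$$\|p_{\mu_n}-p_\rho\|_K\le\frac2n,\qquad\|p_{\mu_n'}-p_{\rho'}\|_{K'}\le\frac1n,$$
and, by (6.4), with $\operatorname{dist}(TK_{a_j},\mathcal L(\mu_n))\to0$ for every $j$. By (6.1), $\mu_n\to\rho$ and $\mu'_n\to\rho'$ weakly.

Finally, an eigenfunction with eigenvalue $\lambda\ne0$ satisfies $\varphi=\lambda^{-2}\int\varphi(a)\,TK_a\,d\rho(a)$. It lies in the uniformly closed span of the $TK_{a_j}$. Hence $\operatorname{dist}(\varphi,\mathcal L(\mu_n))\to0$. □

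## 7 Two Measures on a Sphere

Theorem 1 fails for general Mercer kernels. Our example uses the Clifford quartics of Ferus, Karcher and Münzner [5].

**Proposition 3.** *Let $X$ be the unit sphere of $\mathbb R^{16}$ and $A_{ij}=K(x_i,x_j)=\langle x_i,x_j\rangle$. There are two measures with positive polynomial densities whose models are not isomorphic, although their trace sequences have the same law.*

Here $|x_1+\dots+x_m|^2=m+2Q_m$. So the proposition also gives two random walks whose distances from the origin have the same joint law, although their step distributions are not related by any orthogonal map.

*Proof.* On pairs of quaternions consider the five maps $(u,v)\mapsto(u,-v)$ and $(u,v)\mapsto(qv,\bar qu)$, $q=1,i,j,k$. Call them $C_0,\dots,C_4$. They are symmetric, traceless, anticommuting involutions of $\mathbb R^8$, and their product is $-I$. For either sign put
$$P_l=C_l\oplus(\pm C_l),\qquad F_\pm(x)=\sum_{l=0}^4\langle P_lx,x\rangle^2 .$$
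With $r=|x|^2$ and the Euclidean gradient and Laplacian, both $F=F_+$ and $F=F_-$ satisfy
$$|\nabla F|^2=16rF,\qquad\langle\nabla r,\nabla F\rangle=8F,\qquad\Delta F=40r .$$
Hence $\Delta$ acts on power series in $(r,F)$ by a rule that does not depend on the sign.

Let $\rho_\pm$ have density $c(1+F_\pm)$ with respect to the uniform measure. Write the Laplace transform of the uniform measure as $H_0(r)$. The Laplace transform of $\rho_\pm$ is
$$H=c\,(1+F(\partial))H_0(r)=c\,\big(H_0+16F\,H_0^{(4)}+4(\Delta F)H_0^{(3)}+\tfrac12(\Delta^2F)H_0''\big).$$
The constant $c$ is fixed by $H(0)=1$, so this is the same series in $(r,F)$ for both signs. Now
$$\mathbb E\prod_{j\le m}|x_1+\dots+x_j|^{2r_j}=\big(\Delta^{r_m}H\cdots\Delta^{r_1}H\big)(0),$$
where each operator acts on everything to its right. Thus all joint moments of the traces agree, and so do their laws.

An isomorphism would give an orthogonal map carrying $F_+$ to $F_-$. Define a self-adjoint operator $\Theta$ on symmetric matrices by $\operatorname{tr}(B\operatorname{Hess}F(x))=\langle\Theta(B)x,x\rangle$. Its spectrum is an orthogonal invariant of $F$, and
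$$\Theta(B)=\sum_l\big(8P_lBP_l+4\operatorname{tr}(BP_l)P_l\big).$$
The maps $B\mapsto P_lBP_l$ are commuting self-adjoint involutions. For the plus sign their product is the identity, so their sum is at least $-3$ and $\Theta\ge-24$. For the minus sign, the matrix $B$ that exchanges the two copies of $\mathbb R^8$ satisfies $\Theta(B)=-40B$. So no such orthogonal map exists. □

## 8 Recovery for General Kernels

We return to an arbitrary continuous symmetric $K$, which may be indefinite or of finite rank.

**Theorem 2.** *Two models are isomorphic if their sequences of unordered degree lists $\{d_{1,m},\dots,d_{m,m}\}$, $m\ge1$, have the same law. The same conclusion holds if the sequences of spectra of $L_m$ and $L'_m$ have the same law.*

**Remark 1.** *With $K=e^{-d^2}$, Theorem 2 recovers every complete separable metric probability space of full support. It does so even from the unweighted graphs of Example 2.*

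Proposition 2 is no longer available. We replace the atoms by small oscillations of the density across level sets of $p_\mu$.

Let $U_k$ be the operator on $\mathcal P$ that multiplies the monomial of a graph with $n$ vertices by $\sum_id_{i,n}^k$ in the first case, or by $\operatorname{tr}L_n^k$ in the second. Let $\mathcal W$ be the smallest admissible space stable under all $U_k$. Its values at $\rho$ are combinations of joint moments of the recorded statistics. So the point masses at $\rho$ and $\rho'$ are matched.

Let $\mathcal R_r$ be the closure of the union of $\operatorname{supp}\Pi$ over all matched pairs carried by $\mathcal M_r$ and $\mathcal M'_r$.

For $\mu\in\mathcal M_r$ and $\psi\in C^1[-3,3]$ with $r+\|\psi\|_\infty\le1$, consider the equation
$$\dot\xi_t=\psi(p_{\mu_t}),\qquad\mu_t=e^{\xi_t}\mu,\qquad\xi_0=0 \tag{8.1}$$
in the space of bounded continuous functions. The masses stay below $e<3$, so there is a unique solution on $[0,1]$. Put $\Phi_\psi\mu=\mu_1$. By Gronwall's inequality this is continuous in $(\mu,\psi)$.

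**Lemma 6.** *Let $\mu\in\mathcal R_r$.*

*(a) There is $\mu'\in\mathcal M_r'$ with $\mu\sim\mu'$.*

*(b) For bounded Borel $g$ we have $e^{Tg}\mu\in\mathcal R_{r+\|g\|_\infty}$.*

*(c) If $r+\|\psi\|_\infty\le1$, then $\Phi_\psi\mu\in\mathcal R_{r+\|\psi\|_\infty}$.*

*Proof.* Part (a) follows from Lemma 3, because $\mathcal M'_r$ is weakly compact. For (b), approximate $Tg$ in $L^1(\rho)$ by sums $\sum_j\beta_jK_{a_j}$ with $\sum_j|\beta_j|\le\|g\|_\infty$. Apply each $J_{\beta_j/n}$ a total of $n$ times, and use Lemma 4 and (5.1).

For (c), let $Z_kw$ be the sum, over the vertices of $w$, of the graphs obtained by attaching $k$ new pendant edges there. Then
$$(Z_kw)(\mu)=\frac d{dt}\,w\big(e^{tp_\mu^k}\mu\big)\Big|_{t=0}.$$
We claim that $w\mapsto Z_kw+b_kw$ preserves $\mathcal W$ for some $b_k\in\mathcal P$. The operator $Z_0$ counts vertices, and $Z_1w=\Lambda(hw)-h\Lambda w$. So let $k\ge2$.

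The polynomial $\sum_id_{i,n}^k$ is the sum over all labeled stars with $k$ distinct leaves, plus terms involving at most $k$ vertices. The same is true of $\operatorname{tr}L_n^k$. Indeed, a word with $l\ge1$ factors of the weight matrix and $k-l$ factors of the degree matrix involves at most $l+(k-l)$ vertices.

Taking the commutator with multiplication by $h$ adds a new vertex and retains exactly the terms that use it. So the $k$-fold commutator of $U_k$ with $h$ is
$$k!\,Z_k+k\cdot k!\,Y_k+(\text{a multiplication}),$$
where $Y_k$ attaches a star with $k$ leaves by one of its leaves.

On the other hand, the operator $\sum_l(-1)^l\binom kl\Lambda^{k-l}h\Lambda^l$ adds a vertex and multiplies by the $k$th power of its degree. Its $(k-1)$-fold commutator with $h$ is $k!\,Y_k$ plus a multiplication. Both commutators preserve $\mathcal W$, which proves the claim.

By continuity it suffices to prove (c) for a polynomial $\psi(y)=\sum_k\psi_ky^k$. Put $Z=\sum_k\psi_kZ_k$ and $b=\sum_k\psi_kb_k$. Given a matched pair, let $\Pi_t$ be the image of $\exp(\int_0^tb(\mu_u)\,du)\,\Pi(d\mu)$ under $\mu\mapsto\mu_t$, and define $\Pi'_t$ likewise. Then
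$$\frac d{dt}\int w\,d\Pi_t=\int(Zw+bw)\,d\Pi_t .$$
So for $w\in\mathcal W$, the functions $\int w\,d\Pi_t$ and $\int w\,d\Pi'_t$ have the same derivatives of all orders at $t=0$.

The right side of (8.1) is entire in $\xi$ and bounded on bounded sets, uniformly in $\mu$. Hence the solutions extend, with a uniform bound, to a fixed complex neighborhood of $[0,1]$. Both functions are therefore analytic, and $\Pi_1,\Pi_1'$ are matched. The weight is positive, so $\Phi_\psi$ maps $\operatorname{supp}\Pi$ into $\operatorname{supp}\Pi_1$. □

For $0<r\le1$ put $\mathcal R_{<r}=\bigcup_{u<r}\mathcal R_u$.

**Lemma 7.** *Let $\varphi$ be an eigenfunction of $T$ with nonzero eigenvalue, and let $\delta>0$. The measures satisfying*
$$\operatorname{dist}(T_\mu^3\varphi,\mathcal L(\mu))<\delta \tag{8.2}$$
*form an open dense subset of $\mathcal R_{<r}$.*

*Proof.* The maps $\mu\mapsto T^3_\mu\varphi$ and $\mu\mapsto\nabla f(\mu)$ are continuous from total variation to the supremum norm. So the distance in (8.2) is upper semicontinuous, and the set is open. To prove density, take $\mu\in\mathcal R_{<r}$ and put $\epsilon=\delta/50$.

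First, we make a generic perturbation. This is the transversality argument used for projections of measures; see [9, Chapter 9]. By Lemma 6(b), $e^{\beta\varphi}\mu\in\mathcal R_{<r}$ for small $\beta$. Let $p_\beta=p_{e^{\beta\varphi}\mu}$ and $\ell_\beta=\partial_\beta p_\beta$. Restrict $\beta$ to a short interval $[0,\beta_0]$ on which $\|\ell_\beta-\ell_0\|_\infty\le\epsilon$.

If $|\ell_0(x)-\ell_0(y)|>3\epsilon$, then $p_\beta(x)-p_\beta(y)$ is monotone in $\beta$ with speed at least $\epsilon$. So it lies in $[-\eta,\eta]$ for a set of $\beta$ of length at most $2\eta/\epsilon$. Apply the theorems of Fubini and Fatou, and replace $\mu$ by $e^{\beta\varphi}\mu$ for a typical small $\beta$. With $p=p_\mu$ and $\ell=T_\mu\varphi$ we then have, for almost every $x$,
$$\liminf_{\eta\to0}\frac1\eta\,\mu\{y:|p(y)-p(x)|\le\eta,\ |\ell(y)-\ell(x)|>5\epsilon\}<\infty . \tag{8.3}$$

Second, we treat the singular part of the distribution of $p$. It is carried by the Lebesgue null set $N$ of those $c$ for which $\mu\{|p-c|\le\eta\}/\eta\to\infty$. Let $a(c)$ be the conditional mean of $\ell$ given $p=c$. By differentiation of measures [9], for almost every $x$ the number $a(p(x))$ is the limit of the averages of $\ell$ over $\{|p-p(x)|\le\eta\}$. Together with (8.3), this gives $|\ell-a(p)|\le5\epsilon$ almost everywhere on $\{p\in N\}$. By Lemma 2,
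$$\operatorname{dist}\big(T_\mu^2(\ell\,1_{\{p\in N\}}),\mathcal L(\mu)\big)\le45\epsilon . \tag{8.4}$$

Third, we select finitely many of the remaining levels. Disintegrate the restriction of $\mu$ to $\{p\notin N\}$ over the values of $p$ as $\int\sigma_c\,dc$. For Lebesgue almost every $c$,
$$\frac1\eta\int G\Big(\frac{p(x)-c}\eta,x\Big)d\mu(x)\longrightarrow\iint G(z,x)\,dz\,d\sigma_c(x) \tag{8.5}$$
for all bounded continuous $G$ vanishing for large $|z|$. For $G=G_1(z)G_2(x)$, with $G_2$ in a countable convergence determining family, this is Lebesgue's differentiation theorem. These products give tightness and identify the limit, which proves (8.5) in general.

Put $q(c)=\int\ell(x)K_x\,d\sigma_c(x)$. Then $T_\mu(\ell1_{\{p\notin N\}})=\int q(c)\,dc$ as a Bochner integral in $L^1(\mu)$. We can thus choose finitely many distinct $c_j$ satisfying (8.5), and reals $\alpha_j$, such that $q=\sum_j\alpha_jq(c_j)$ obeys
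$$\|T_\mu^2(\ell\,1_{\{p\notin N\}})-T_\mu q\|_\infty\le\epsilon . \tag{8.6}$$

Fourth, we perturb the density near these levels. Let $\chi$ be smooth, odd and supported in $[-1,1]$, with $\int z\chi(z)\,dz=1$. Put
$$\psi(y)=\sum_j\chi\Big(\frac{y-c_j}\eta\Big),\qquad z_j=\frac{p-c_j}\eta,\qquad\tilde\mu=e^{\eta\varphi}\,\Phi_{t\psi}\mu .$$
By Lemma 6, $\tilde\mu\in\mathcal R_{<r}$ for small $t$ and $\eta$. In what follows the $O$ terms are uniform in $x$, $t$ and $\eta$.

The set $W=\bigcup_j\{|z_j|\le2\}$ has measure $O(\eta)$ by (8.5). Consider (8.1) for this $\psi$. As long as $\|p_{\mu_t}-p\|_\infty\le\eta$, the function $\xi_t$ is $O(t)$ and vanishes off $W$, whence $\|p_{\mu_t}-p\|_\infty=O(t\eta)$. So these bounds persist up to a time independent of $\eta$. Substituting them in (8.1) gives $\xi_t=t\psi(p)+O(t^2)1_W$. Therefore $\tilde\mu\to\mu$ in total variation as $\eta\to0$, and
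$$\frac{d\tilde\mu}{d\mu}=1+t\psi(p)+O(t^2+\eta),\qquad p_{\tilde\mu}=p+\eta\big(\ell+t\gamma+O(t^2+\eta)\big), \tag{8.7}$$
where $\gamma=\eta^{-1}T_\mu\psi(p)=O(1)$.

For $x$ in a compact set the functions $K_x$ are equicontinuous. Since $\int\chi=0$, (8.5) shows that $\gamma\to0$ uniformly on compact sets. By the tightness in (8.5), for every $R$,
$$\frac1\eta\int_{\{|z_j|\le R\}}|\gamma|\,d\mu\longrightarrow0 . \tag{8.8}$$

Finally, we apply Lemma 2 at $\tilde\mu$. Choose a smooth compactly supported $\theta$ with $\theta'(z)=z^2/2$ for $|z|\le1+\|\ell\|_\infty$. Then
$$\int\theta'(z+\ell(x))\,dz=0,\qquad\int\theta'(z+\ell(x))\chi(z)\,dz=\ell(x). \tag{8.9}$$
Put $\omega(y)=\sum_j\alpha_j\theta((y-c_j)/\eta)$. We have $T_{\tilde\mu}\omega(p_{\tilde\mu})=O(\eta)$. By (8.7) and (8.8),
$$T_{\tilde\mu}\omega'(p_{\tilde\mu})=\sum_j\frac{\alpha_j}\eta\int\theta'(z_j+\ell)\big(1+t\chi(z_j)\big)K_x\,d\mu(x)+O(t^2)+o(1)$$
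as $\eta\to0$. By (8.5) and (8.9) the sum converges pointwise and boundedly to $tq$. Apply $T_{\tilde\mu}$, use (4.3) and divide by $t$. This gives
$$\limsup_{\eta\to0}\operatorname{dist}(T_\mu q,\mathcal L(\tilde\mu))=O(t).$$
Combining this with (8.4), (8.6) and upper semicontinuity, we obtain
$$\limsup_{\eta\to0}\operatorname{dist}(T^3_{\tilde\mu}\varphi,\mathcal L(\tilde\mu))\le46\epsilon+O(t).$$
Choose $t$ small and then $\eta$ small. This proves density. □

*Proof of Theorem 2.* The set $\mathcal R_{<1/n}$ contains $\rho$, and a finite intersection of its open dense subsets is nonempty. So it contains a measure $\mu_n$ satisfying (8.2), with $\delta=1/n$, for the first $n$ eigenfunctions with nonzero eigenvalue. Lemma 6(a) gives $\mu_n'\in\mathcal M'_{1/n}$ with $\mu_n\sim\mu_n'$.

Then $\mu_n\to\rho$ and $\mu_n'\to\rho'$ in total variation. If $T\varphi=\lambda\varphi$, then $T_{\mu_n}^3\varphi\to\lambda^3\varphi$ uniformly. Thus the first model is resolved in the second. By symmetry and Proposition 1 the models are isomorphic. □

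**Remark 2.** *Theorems 1 and 2 are uniqueness statements about joint laws. They give no rate of estimation and make no claim about a single realization. We have not treated the empirically normalized Laplacian, for which the identity behind Lemma 4 is not available.*
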